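# The Size of Minimal Upper Bounds of Perturbed Affine Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks how many noise symbols a minimal upper bound needs in the zonotopic domain of Goubault and Putot. We prove that two perturbed affine sets with $p$ variables, $n$ central symbols and $m\ge1$ perturbation symbols always have a minimal upper bound with at most $p(n+m+1)^2$ perturbation symbols. In contrast, refining the result of the usual join into a minimal upper bound can require $2^{p-2}$ symbols when $m<p^2$. We also determine which pairs have a least upper bound. Any other pair with at least four variables and no common affine input/output relation has minimal upper bounds in which all variables have arbitrarily large ranges.

## 1 Introduction

We count in this paper the noise symbols that are needed to join two abstract values minimally, in the domain of perturbed affine sets of Goubault and Putot [7]. An element of this domain describes the program variables by an affine function of central noise symbols, which stand in particular for the inputs, plus a zonotope generated by perturbation symbols. The domain is not a lattice, so the natural target for a join is a minimal upper bound, or *mub*.

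A formula for a mub is given in [7] when both operands have the same perturbation zonotope, and the general case is left aside. The same paper defines a cheap join $\nabla$, and shows on an example how its result can be refined into a mub by spending one more symbol. This leads to our question: how many symbols does minimality cost? The convex hull of two zonotopes may have exponentially many vertices, and a new symbol can often be used to cut a corner off an upper bound. One could thus expect some pairs to have only exponentially large mubs.

We show that this never happens. For any number $p$ of variables, two operands with $n$ central and $m\ge1$ perturbation symbols have a mub with at most $p(n+m+1)^2$ perturbation symbols. Minimality holds against all upper bounds, whatever their number of symbols. This is a bound on size, and we make no claim on running time.

Such a mub cannot always be found by refining $\nabla$. We give pairs with $m<p^2$, differing in only two variables, such that exactly one mub lies below $X\nabla Y$, and this mub has at least $2^{p-2}$ perturbation symbols.

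Our construction also shows how little minimality says about precision. We prove that incomparable operands have a least upper bound in exactly two situations, in both of which their difference is two-dimensional. For every other incomparable pair with $p\ge4$ and no common affine input/output relation, there are mubs in which the ranges of all variables are as large as we wish.

*Related work.* Mubs of single affine forms are studied in [6], and with constraints on the noise symbols in [4], where mubs for the global order are described as difficult to characterize. The join of [5] preserves affine relations common to its operands. The closest result to ours is [7, Lemma 9], which gives a mub with $n+m+1$ perturbation symbols when the two perturbation zonotopes are equal. We know of no earlier polynomial bound valid for all pairs. Enclosing zonotopes of small total length are considered in [8]. Every zonotope can be approximated with few generators [16], but approximation does not preserve minimality.

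For symmetric matrices in the Löwner order, Kadison [10] showed that only comparable pairs have a least upper bound. Stott [15] parametrized the mubs of the other pairs, which form an unbounded family. Our Theorems 1 and 3 are counterparts of these results, with different proofs. Bagnara, Hill and Zaffanella [1] treat, for other domains, the stronger requirement that a join be equal to the union.

Convex hulls of two zonotopes also occur in the study of neural networks [2, 9]. We borrow from this field the method of examining the hyperplanes along which a function fails to be linear [12]. The averaging identity in Lemma 3 is due to Steenaerts [14]. The lower bound of Section 4.6 encodes a parametric 0–1 program with exponentially many breakpoints, in the manner of Carstensen [3].

*Contents.* Section 2 recalls the domain and gives a first example. In Section 3, we establish the properties of zonotopes and of their convex hulls that we need. We explain the idea of the construction in Section 4.1, and eliminate the central symbols in Section 4.2. We then characterize least upper bounds in Section 4.3, build small mubs in Section 4.4, and study their ranges in Section 4.5. Section 4.6 contains the exponential lower bound.

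## 2 Joining input/output relations

*Perturbed affine sets.* All zonotopes in this paper are centered on 0, and $+$ denotes the Minkowski sum. We write $[g]$ for the segment from $-g$ to $g$. For a matrix $A$, we write $[A]$ for the sum of the segments $[g]$ over the rows $g$ of $A$. This zonotope is $\gamma_{lin}(A)$ in [7]. With the notation $h_K(u)=\max_{x\in K}\langle x,u\rangle$ for support functions, we have $h_{[A]}(u)=\|Au\|_1$.

Fix $n$ and $p$. A perturbed affine set is a pair $X=(C^X,P^X)$, where $C^X$ is an $(n+1)\times p$ matrix with rows $c^X_0,\dots,c^X_n$, and $P^X=[g_1]+\dots+[g_m]$ is a zonotope in $\mathbb R^p$. It describes the variables as
$$c_0^X+\sum_{i=1}^n c_i^X\varepsilon_i+\sum_{j=1}^m g_j\eta_j,\qquad \varepsilon_i,\eta_j\in[-1,1].$$
The $\varepsilon_i$ are the central symbols and the $\eta_j$ are the perturbation symbols. The order of [7, Definition 3], written with zonotopes, is
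$$X\le Y\iff P^X+[C^Y-C^X]\subseteq P^Y. \tag{1}$$
It is a partial order, since we identify a perturbation matrix with its zonotope. Upper bounds may use any finite number of perturbation symbols.

The join $\nabla$ of [7, Lemma 10] acts on matrices. We only need it when both central matrices are zero and both perturbation matrices are nonnegative. In this case $X\nabla Y$ has central matrix zero. Its perturbation matrix is the entrywise minimum of the two given ones, followed by one new row for each variable. This row is the multiple of the corresponding basis vector that makes the range of the variable equal to the union of its two ranges.

*Introductory example.* Consider four variables, the last of which is zero in both operands:
$$X=\begin{pmatrix}\eta_1+\eta_2\\ \eta_1-\eta_2\\0\\0\end{pmatrix},\qquad Y=\begin{pmatrix}0\\0\\2\eta_1\\0\end{pmatrix},\qquad Z_M=\frac12\begin{pmatrix}\eta_1+\eta_2+\eta_3+\eta_4\\ \eta_1+\eta_2-\eta_3-\eta_4\\ \eta_1-\eta_2+\eta_3-\eta_4\\ M(\eta_1-\eta_2-\eta_3+\eta_4)\end{pmatrix}.$$
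The convex hull of $P^X$ and $P^Y$ is the octahedron with vertices $\pm2e_1,\pm2e_2,\pm2e_3$. Up to sign, $Z_M$ reaches these vertices at $\eta=(1,1,1,1)$, $(1,1,-1,-1)$ and $(1,-1,1,-1)$. So $Z_M$ is an upper bound.

It is a mub for every $M>0$. Indeed, in the coordinates $\eta$, its zonotope is the cube $[-1,1]^4$. A zonotope $\sum_g[g]$ inside this cube satisfies $\sum_g|g_i|\le1$ for all $i$. If it contains a vertex $\sigma$ of the cube, these inequalities are equalities, and $g_ig_j\sigma_i\sigma_j\ge0$ for every generator $g$. For $i\ne j$, the product $\sigma_i\sigma_j$ takes both signs on our three vertices. Each generator therefore has a single nonzero coordinate, and the zonotope is the whole cube. By (1), the central matrix cannot change either.

Thus a mub may give the range $[-2M,2M]$ to a variable that is constant in both operands. We will use this effect to save symbols.

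## 3 Zonotopes and convex hulls: notations and properties

We use the following standard facts [13, 17]. A polygon symmetric about 0 with $2k$ vertices is a zonotope with $k$ generators. A zonotope in $\mathbb R^3$ with $k$ generators has at most $k^2-k+2$ vertices.

The first intrinsic volume $V_1$, a multiple of the mean width, is continuous, additive for Minkowski sums, and strictly increasing for inclusion. For a polytope,
$$V_1(K)=\sum_{e\text{ edge of }K}\gamma(e)\,\mathrm{length}(e), \tag{2}$$
where $\gamma(e)$ is the fraction of the unit sphere of $e^\perp$ that lies in the normal cone of $e$.

**Definition 1.** A *signed sum* is a function $f(u)=\sum_i\lambda_i|\langle a_i,u\rangle|$ with finitely many terms. We always merge terms so that the $\lambda_i$ are nonzero and the $a_i$ are nonzero and pairwise non-parallel. We call the $a_i$ the *normals* of $f$, and the dimension of their span the *rank* of $f$.

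Signed sums are the differences of support functions of zonotopes. The function $f$ is not differentiable at a point that lies on exactly one hyperplane $a_i^\perp$. Hence $\bigcup_i a_i^\perp$ is exactly the set of points near which $f$ is not linear. It follows that the terms of $f$ are uniquely determined. It also follows that, if $f$ is invariant under translations along a line, then all its normals are orthogonal to this line.

**Lemma 1.** *Let $E$ be a two-dimensional subspace of $\mathbb R^r$. Let $f$ be a signed sum that vanishes in an $\mathbb R^r$-neighbourhood of every point of $E$ outside finitely many lines through 0. Then no normal of $f$ is orthogonal to $E$, so that*
$$f=\sum_\ell f_\ell,$$
*where $\ell$ ranges over the lines of $E$ through 0, and $f_\ell$ collects the terms whose normal is orthogonal to $\ell$. Moreover, for $0\ne u_\ell\in\ell$ and any $u\in\mathbb R^r$,*
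$$f_\ell(u)=f(u+Tu_\ell)\quad\text{for all large }T. \tag{3}$$

**Proof.** A normal orthogonal to $E$ would prevent $f$ from being linear near any point of $E$. This gives the first claim.

Near $u_\ell$ we have $f=f_\ell+\langle b,\cdot\rangle$ for some vector $b$. Take $v\in E\setminus\ell$. For small $\epsilon>0$, the function $f$ vanishes near $u_\ell+\epsilon v$ and near $u_\ell-\epsilon v$, so $f_\ell$ has gradient $-b$ at both points. Since $f_\ell$ is positively homogeneous and invariant along $\ell$, it has gradient $-b$ at $v$ and at $-v$. These two gradients are opposite because $f_\ell$ is even, so $b=0$. For large $T$, we get $f(u+Tu_\ell)=Tf(u_\ell+u/T)=f_\ell(u)$. ∎

A first consequence is that the convex hull of two zonotopes is rarely a zonotope.

**Lemma 2.** *Let $f$ be a signed sum that takes both signs. If $\max(f,0)$ is a signed sum, then $f$ has rank at most 2.*

**Proof.** Suppose that the rank is at least 3. The linear maps $L:\mathbb R^3\to\mathbb R^r$ for which $f\circ L$ takes both signs form a nonempty open set. For almost every $L$, the vectors $L^{\mathsf T}a_i$ are nonzero, pairwise non-parallel and span $\mathbb R^3$. We may therefore assume that $r=3$ and that $f$ has rank 3.

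Both $f^+=\max(f,0)$ and $f^-=f^+-f$ are nonzero, nonnegative signed sums, and $f^+f^-=0$. Since $f^-$ vanishes on an open set, one of its normals $a$ has a negative coefficient. At a point $u$ of $E=a^\perp$ lying on no other hyperplane of $f^-$, we have, for small $\epsilon>0$,
$$2f^-(u)>f^-(u+\epsilon a)+f^-(u-\epsilon a)\ge0.$$
So $f^+$ vanishes near $u$. By Lemma 1, $f^+$ is a sum of nonnegative functions $f^+_\ell$, each invariant along a line $\ell$. By symmetry, $f^-$ is a sum of nonnegative functions $f^-_{\ell'}$, each invariant along a line $\ell'$.

Suppose that $f^+_\ell$ and $f^-_{\ell'}$ are nonzero and that $\ell\ne\ell'$. Let $\mu$ be a nonzero linear form vanishing on both lines. The set $\{f^+_\ell>0\}$ is a nonempty open cone, symmetric about 0. It thus meets the plane $\{\mu=1\}$, and contains a line of this plane parallel to $\ell$. Likewise, $\{f^-_{\ell'}>0\}$ contains a line of this plane parallel to $\ell'$. These two lines meet, which contradicts $f^+f^-=0$.

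All the nonzero pieces of $f^+$ and $f^-$ are therefore invariant along one common line. So is $f$, and its rank is at most 2. ∎

We now turn to projections. Let $K\subset\mathbb R^r$ be a polytope with nonempty interior, symmetric about 0.

**Definition 2.** For $d\le r$, a linear map $\pi:\mathbb R^r\to\mathbb R^d$ is *generic* if it has rank $\min(d,\dim L)$ on every subspace $L$ spanned by differences of vertices of $K$.

Generic maps form an open set of full measure. For such a map, the preimage in $K$ of a proper face of $\pi K$ is a face on which $\pi$ has rank less than $d$, so $\pi$ is injective on it. Each vertex of $\pi K$ thus has a single preimage, and we denote by $A(\pi)$ the set of these preimages. All other vertices of $K$ are sent to the interior of $\pi K$.

For a vertex of $K$, being the only preimage of a vertex of $\pi K$ is stable under small perturbations of a surjective map $\pi$, generic or not. So is being sent to the interior.

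**Definition 3.** Let $\pi:\mathbb R^r\to\mathbb R^2$ be generic. Let $x_0,x_1,\dots,x_k=-x_0$ be the preimages of consecutive vertices along one half of the boundary of $\pi K$, and put $g_j=(x_j-x_{j-1})/2$. The *path zonotope* of $\pi$ is $S=[g_1]+\dots+[g_k]$.

The vectors $\pi g_1,\dots,\pi g_k$ turn strictly monotonically through less than a half-turn, and $x_i=\sum_{j\le i}g_j-\sum_{j>i}g_j$. Hence $\pi S=\pi K$. If $E$ is the row space of $\pi$, the face of $S$ in a nonzero direction of $E$ is, up to sign, a point $x_j$ or the segment from $x_{j-1}$ to $x_j$. Therefore
$$h_S(u)=\max_{x\in A(\pi)}\langle x,u\rangle\quad\text{near every nonzero point of }E. \tag{4}$$

**Lemma 3.** *If $K$ is not a zonotope, it has a path zonotope $S$ with $k\ge r-1$ generators such that $K\not\subseteq S$.*

**Proof.** Note that $r\ge3$. Let $\pi$ have independent standard Gaussian entries, and let $E$ be its row space. An edge $e$ of $K$ is sent to an edge of $\pi K$ exactly when the line $E\cap e^\perp$ meets the normal cone of $e$ outside 0. This line is uniformly distributed in $e^\perp$ and the cone contains no line, so the probability is $2\gamma(e)$. Now $V_1(S)$ is half the total length of these edges. By (2), its expectation is $V_1(K)$.

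If we always had $K\subseteq S$, strict monotonicity would give $K=S$ almost surely. So $K\not\subseteq S$ for some generic $\pi$. Take such a $\pi$ with $k$ maximal, and suppose that $k\le r-2$.

After a small perturbation, the first coordinate of $\pi$ takes distinct values on the vertices of $K$. Let $L$ be the span of $A(\pi)$, of dimension at most $r-2$. For each vertex $x\notin L$, let $\alpha_x>0$ be such that $\pi x+(0,\alpha_x)$ lies on the boundary of $\pi K$. Choose a nonzero $z\in L^\perp$ that separates any two points $x/\alpha_x$ that differ modulo $L$. Put
$$\pi_tx=\pi x+(0,t\langle z,x\rangle),\qquad 1/t^*=\max_{x\notin L}\langle z,x\rangle/\alpha_x>0,$$
and let $x^*$ attain the maximum. All maximizers lie in $L'=L+\mathbb Rx^*$, which is a proper subspace of $\mathbb R^r$.

The map $\pi_{t^*}$ agrees with $\pi$ on $L$, and $\pi_{t^*}K=\pi K$. It sends the maximizers and their opposites to the boundary, but not to vertices, because first coordinates are distinct. All remaining vertices outside $A(\pi)$ are sent to the interior. Thus every generic $\pi'$ close to $\pi_{t^*}$ satisfies $A(\pi)\subseteq A(\pi')\subset L'$.

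Take $t$ slightly larger than $t^*$, and $\pi'$ generic and close enough to $\pi_t$. Then $\pi'x^*\notin\operatorname{conv}\pi'A(\pi)$, so $A(\pi')\neq A(\pi)$. The path zonotope of $\pi'$ has more than $k$ generators. It lies in $L'$, so it does not contain $K$. This contradicts the choice of $\pi$. ∎

## 4 Minimal upper bounds

### 4.1 Rationale

Suppose that we want a minimal zonotope around a polytope $K$. We first require it to be exact in one planar projection. It is then obtained from the path zonotope by thickening generators, and we allow $r-2$ of them to grow into polygons. Each vertex of $K$ to be enclosed costs at most one generator in each polygon, but $K$ has too many vertices.

To avoid paying for all of them, we choose the planes of the polygons in a nearly degenerate way. Enclosing a single vertex will then force the zonotope to be very wide along a subspace of codimension 3, as happened along the fourth variable in Section 2. Such a zonotope contains $K$ as soon as it contains the vertices that survive in a three-dimensional projection. For the convex hull of two zonotopes, there are only quadratically many of these.

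### 4.2 Reduction to zonotopes

**Definition 4.** For an $(n+1)\times p$ matrix $C$, let $X_C=P^X+[C-C^X]$ and $K_C=\operatorname{conv}(X_C\cup Y_C)$. A *minimal cover* of a set is a zonotope that contains it and is minimal for inclusion with this property.

By (1), $(C,P)$ is an upper bound of $X$ and $Y$ if and only if $K_C\subseteq P$.

**Lemma 4.** *If $P$ is a minimal cover of $K_C$, then $X$ and $Y$ have a mub $(C',P')$ with $P'+[C-C']=P$. In particular, $P'$ needs no more generators than $P$.*

**Proof.** Let $(C',P')\le(C,P)$ be any upper bound. The triangle inequality gives
$$K_C\subseteq K_{C'}+[C-C']\subseteq P'+[C-C']\subseteq P,$$
so $P'+[C-C']=P$ by minimality. Write $P=\sum_j[g_j]$ with pairwise non-parallel generators. By uniqueness of the terms of a signed sum, $P'=\sum_j[\theta_jg_j]$ with $0\le\theta_j\le1$.

The upper bounds below $(C,P)$ are thus parametrized by a nonempty compact set of pairs $(C',\theta)$. Choose one that minimizes $V_1(P')$. By (1), an upper bound below it has the same zonotope, hence also the same central matrix. ∎

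### 4.3 Least upper bounds

**Theorem 1.** *Let $f=h_{P^X}-h_{P^Y}$. Then $X$ and $Y$ have a least upper bound if and only if one of the following holds:*

1. *$X$ and $Y$ are comparable;*
2. *$C^X=C^Y$, and $f$ has rank at most 2;*
3. *$C^Y-C^X$ has exactly one nonzero row $d$, and $f$ is a multiple, possibly zero, of $|\langle d,\cdot\rangle|$.*

**Proof.** On $\mathbb R^{n+1}\times\mathbb R^p$, define the signed sum
$$\Phi_X(a,u)=\|a-C^Xu\|_1+h_{P^X}(u).$$
We have $\Phi_X(Cu,u)=h_{X_C}(u)$. Also, $X\le Z$ if and only if $\Phi_X\le\Phi_Z$: use the triangle inequality in one direction, and take $a=C^Zu$ in the other.

We claim that $Z$ is a least upper bound if and only if $\Phi_Z=\max(\Phi_X,\Phi_Y)$. This condition is clearly sufficient. Conversely, let $Z$ be a least upper bound. Given $a$ and $u\ne0$, choose $C$ with $Cu=a$. Choose a possibly flat box $P\supseteq K_C$, with one axis along $u$, such that $h_P(u)=h_{K_C}(u)$. Then $Z\le(C,P)$, so
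$$\Phi_Z(a,u)\le h_P(u)=\max(\Phi_X,\Phi_Y)(a,u).$$
The reverse inequality holds since $Z$ is an upper bound, and the case $u=0$ is trivial.

Suppose now that $X$ and $Y$ are incomparable and have a least upper bound. Then Lemma 2 applies to $\Phi_X-\Phi_Y$. The normals of this function are $(e_i,-c_i^X)$ and $(e_i,-c_i^Y)$ for each $i$ with $c^X_i\ne c^Y_i$, together with $(0,b)$ for each normal $b$ of $f$. They span at most two dimensions exactly in cases 2 and 3.

It remains to exhibit the least upper bound in these two cases. In case 2, we can write $P^X=D+D_X$ and $P^Y=D+D_Y$, where the zonotopes $D_X$ and $D_Y$ lie in a common subspace of dimension at most 2. We take
$$Z=\big(C^X,\ D+\operatorname{conv}(D_X\cup D_Y)\big).$$

In case 3, we have $P^X=D+[\alpha d]$ and $P^Y=D+[\beta d]$ with $\alpha,\beta\ge0$. Let $t_0$ and $\theta$ be the center and the radius of the smallest interval containing $[-\alpha,\alpha]$ and $[1-\beta,1+\beta]$. We take
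$$Z=\big(C^X+t_0(C^Y-C^X),\ D+[\theta d]\big).$$
Here $\Phi_Z=\max(\Phi_X,\Phi_Y)$ follows from the identity $|b-t_0\delta|+\theta|\delta|=\max_{|t-t_0|\le\theta}|b-t\delta|$ for real $b$ and $\delta$. ∎

For instance, the mub of [7, Example 1] is in fact a least upper bound, by case 3. Cases 2 and 3 are tested by merging parallel generators and computing a rank. This is much easier than testing the order, which includes the co-NP-complete problem of zonotope containment [11].

### 4.4 Minimal upper bounds with few symbols

**Lemma 5.** *Let $K\subset\mathbb R^r$ be a polytope with nonempty interior, symmetric about 0, that is not a zonotope. Suppose that every linear image of $K$ in $\mathbb R^3$ has at most $2\nu$ vertices. Then $K$ has a minimal cover $P$ with at most $(r-2)\nu$ generators. If $r\ge4$, then for any $R$ we can also require that $h_P(e_i)\ge R$ for $i=1,\dots,r$.*

**Proof.** We proceed in five steps.

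*Step 1: a three-dimensional projection.* Take $\pi$ and $S=\sum_{j=1}^k[g_j]$ from Lemma 3. Choose $z$ such that
$$\kappa=h_K(z)-h_S(z)>0,$$
and put $\rho x=(\pi x,\langle z,x\rangle)$. A small perturbation of $\rho$ keeps $\pi$ generic, leaves $S$ unchanged and keeps $\kappa$ positive. We may thus assume that $\rho$ is generic and, if $r\ge4$, that $N=\ker\rho$ lies in no coordinate hyperplane.

Let $A=A(\rho)$. This set is symmetric, contains $A(\pi)$, and has at most $2\nu$ elements. The other vertices of $K$ are sent to the interior of $\rho K$. If $U$ is the unit ball of $N$, there are therefore $\delta\in(0,1)$ and $\Gamma>0$ such that they all lie in $(1-\delta)\operatorname{conv}A+\Gamma U$.

Fix $M\ge\Gamma/\delta$. If $r\ge4$, take it so large that $h_{MU}(e_i)\ge R$ for all $i$. Then
$$\text{every convex set containing }A\text{ and }MU\text{ contains }K. \tag{5}$$

*Step 2: a zonotope containing $A$.* Let $q=r-2$, so that $\dim N=q-1$. Choose $b_1,\dots,b_q$ spanning $N$ with $\sum_jb_j=0$; up to a factor, this is their only linear relation. Choose $b_0\in\ker\pi$ with $\langle z,b_0\rangle=1/q$. For a number $\Lambda>0$ to be fixed in Step 4, the vectors
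$$w_j=b_0+\Lambda b_j,\qquad j=1,\dots,q,$$
form a basis of $\ker\pi$. Since $k\ge q$, we can define
$$B_j=\operatorname{conv}(\pm g_j,\pm Hw_j)\ \ (j\le q),\qquad B_j=[g_j]\ \ (j>q),\qquad B=\sum_{j=1}^kB_j.$$
For $j\le q$, the parallelogram $B_j$ has generators $(g_j\pm Hw_j)/2$.

For $H$ large enough, depending on $\Lambda$, we have $A\subset B$. Indeed, $A(\pi)\subset S$. Any other $x\in A$ is sent by $\pi$ to the interior of $\pi S$, so
$$x=(1-\epsilon)\sum_{j\le k}\alpha_jg_j+\sum_{j\le q}\tau_jw_j$$
with $0<\epsilon<1$ and $|\alpha_j|\le1$. It suffices to take $H\ge|\tau_j|/\epsilon$ for all such $x$ and all $j$.

Call a zonotope $P$ *admissible* if $A\subset P\subseteq B$.

*Step 3: every admissible $P$ is a sum $\sum_jQ_j$ of zonotopes with $[g_j]\subseteq Q_j\subseteq B_j$.* Let $E$ be the row space of $\pi$. The lines $\ell_j=E\cap g_j^\perp$ are distinct. Put $f=h_P-h_S$ and $F=h_B-h_S$. By (4), we have $0\le f\le F$ near every nonzero point of $E$. As the $w_j$ are orthogonal to $E$, the function $F$ vanishes near every point of $E$ outside the lines $\ell_j$.

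Lemma 1 thus applies to both functions, and (3) gives
$$0\le f_\ell\le F_\ell\quad\text{on }\mathbb R^r,\text{ for every line }\ell.$$
No generator of $P$ is orthogonal to $E$, since it would be a normal of $f$. Let $Q_\ell$ be the sum of the generating segments of $P$ that are orthogonal to $\ell$.

For $\ell=\ell_j$, the inequalities say that $[g_j]\subseteq Q_\ell\subseteq B_j$. For any other $\ell$, they say that $Q_\ell=\{0\}$.

*Step 4: for large $\Lambda$, every admissible $P$ contains $MU$, and hence $K$.* Some $x^*\in A$ satisfies $\langle z,x^*\rangle=h_K(z)$. By Step 3, we can write
$$x^*=\sum_{j\le k}\alpha_jg_j+y,\qquad y=\sum_{j\le q}\tau_jw_j,$$
with $|\alpha_j|\le1$ for all $j$, and $\alpha_jg_j+\tau_jw_j\in Q_j$ for $j\le q$. Let $\bar\tau$ be the mean of the $\tau_j$. Then
$$\bar\tau=\langle z,y\rangle\ge\kappa,\qquad y=q\bar\tau\,b_0+\Lambda\sum_{j\le q}(\tau_j-\bar\tau)b_j.$$

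The vector $y$ lies in the fixed bounded set $K+S$. So $\bar\tau$ and $\Lambda\sum_j(\tau_j-\bar\tau)b_j$ are bounded independently of $\Lambda$, $H$ and $P$. The map $\theta\mapsto\sum_j\theta_jb_j$ is injective on vectors with zero sum. Hence $|\tau_j-\bar\tau|\le c/\Lambda$, with $c$ independent of $\Lambda$, $H$ and $P$. For $\Lambda\ge2c/\kappa$, all the $\tau_j$ are at least $\kappa/2$.

Now $Q_j$ also contains $-\alpha_jg_j$. By convexity it contains $\tau_jw_j/2$, and thus $[\kappa w_j/4]$. Therefore $P$ contains all the points
$$\frac\kappa4(w_i-w_j)=\frac{\kappa\Lambda}4(b_i-b_j),\qquad 1\le i,j\le q.$$
The convex hull of the $b_i-b_j$ is a neighbourhood of 0 in $N$. So $MU\subseteq P$ once $\Lambda$ exceeds a threshold that depends neither on $H$ nor on $P$, and then $K\subseteq P$ by (5). We fix such a $\Lambda$, and then $H$ as in Step 2.

*Step 5: minimization.* For each pair $\pm x$ in $A$, choose a decomposition $x=\sum_jy_j(x)$ with $y_j(x)\in B_j$. Put
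$$Q_j=\operatorname{conv}\big(\{\pm g_j\}\cup\{\pm y_j(x)\}_x\big),\qquad P=\sum_jQ_j.$$
Each $Q_j$ is a symmetric polygon or a segment, so $P$ is an admissible zonotope. The possible decompositions form a nonempty compact set. We choose them so as to minimize $V_1(P)$. By Step 4, $P$ contains $K$ and $MU$.

Let $P'$ be a zonotope with $K\subseteq P'\subseteq P$. It is admissible, so $P'=\sum_jQ'_j$ as in Step 3. Decomposing the points of $A$ along the $Q_j'$ gives a competitor in our minimization that is contained in $P'$. Thus $V_1(P)\le V_1(P')$, and $P'=P$. So $P$ is a minimal cover.

It remains to count generators. For $x\in A(\pi)$, the point $\pi x$ is a vertex of $\pi S$, which forces $y_j(x)=\pm g_j$. There are at most $\nu-k$ other pairs in $A$. So $Q_j$ has at most $1+\nu-k$ generators for $j\le q$, and one for $j>q$. The total is at most $k+q(\nu-k)\le q\nu$. ∎

**Theorem 2.** *Any two perturbed affine sets with $p$ variables, $n$ central symbols and $m\ge1$ perturbation symbols have a mub with at most $p(n+m+1)^2$ perturbation symbols.*

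**Proof.** Put $\bar m=n+m+1\ge2$, and take any $C$. Both $X_C$ and $Y_C$ have at most $\bar m$ generators.

If $K_C$ is a zonotope, it is its own minimal cover. Its planar images have at most $4\bar m$ vertices, so it has at most $2\bar m\le\bar m^2$ generators.

Otherwise, the images of $K_C$ in $\mathbb R^3$ have at most $2(\bar m^2-\bar m+2)\le2\bar m^2$ vertices. Lemma 5, applied in the span of $K_C$, gives a minimal cover with at most $p\bar m^2$ generators.

In both cases, Lemma 4 concludes. ∎

The same proof applies to $J\ge2$ operands, and gives a mub with at most $Jp\bar m^2/2$ perturbation symbols.

### 4.5 Ranges of minimal upper bounds

We say that $X$ and $Y$ have *no common affine relation* if $P^X+P^Y+[C^Y-C^X]$ has nonempty interior. This means that no nontrivial linear combination of the variables is equal, in both $X$ and $Y$, to one and the same affine function of the central symbols.

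**Theorem 3.** *Let $X$ and $Y$ be as in Theorem 2, with $p\ge4$. Suppose that they have no common affine relation and no least upper bound. Then for every $R$, they have a mub with at most $p(n+m+1)^2$ perturbation symbols in which the range of every variable has length at least $R$.*

**Proof.** We first find $C$ such that $K_C$ is not a zonotope. As $X$ and $Y$ are incomparable, $\Phi_X-\Phi_Y$ is positive at some point $(a_+,u_+)$ and negative at some point $(a_-,u_-)$. We may take $u_+$ and $u_-$ linearly independent, so that some $C$ satisfies $Cu_\pm=a_\pm$. Hence $f_C=h_{X_C}-h_{Y_C}$ takes both signs for all $C$ in a nonempty open set.

Let $f=h_{P^X}-h_{P^Y}$, and let $I$ be the set of $i$ such that $d_i=c_i^Y-c_i^X\ne0$. Then
$$f_C(u)=f(u)+\sum_{i\in I}\big(|\langle c_i-c_i^X,u\rangle|-|\langle c_i-c_i^Y,u\rangle|\big).$$
For almost every $C$, no terms merge in this sum, and its rank is at least 3:

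- If $I$ is empty, $f$ has rank at least 3 by Theorem 1.
- If $I=\{i\}$, then by Theorem 1, $f$ has a normal $b$ not parallel to $d_i$. The span of the normals of $f_C$ contains $b$, $d_i$ and the freely chosen vector $c_i-c_i^X$.
- If $I$ contains $i\ne j$, this span contains $d_i$ and the freely chosen vectors $c_i-c_i^X$ and $c_j-c_j^X$.

Fix such a $C$ in our open set. Since $h_{K_C}-h_{Y_C}=\max(f_C,0)$, Lemma 2 shows that $K_C$ is not a zonotope. Its span contains $P^X$, $P^Y$ and all the $d_i$, so it is $\mathbb R^p$.

Lemma 5 now gives minimal covers $P$ of $K_C$, of the required size, with all $h_P(e_i)$ arbitrarily large. Let $(C',P')$ be the mub given by Lemma 4. From $X\le(C',P')$ we get $[C'-C^X]\subseteq P'$, and so
$$P=P'+[C-C']\subseteq 2P'+[C-C^X].$$
As $C$ is fixed, all the $h_{P'}(e_i)$ are arbitrarily large too. ∎

### 4.6 Refining the join operator $\nabla$

In view of Theorem 3, one would like to prescribe a precise upper bound, and look for a mub below it. This is done by hand in [7, Example 3], starting from $X\nabla Y$. No polynomial bound holds for this problem.

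**Theorem 4.** *For every $p\ge3$, there are perturbed affine sets $X$ and $Y$ with zero central matrices and fewer than $p^2$ perturbation symbols, whose matrices differ only in the first two columns, such that exactly one mub lies below $X\nabla Y$. This mub needs at least $2^{p-2}$ perturbation symbols.*

**Proof.** Let $k=p-2$. We write directions as $(y_1,y_2,u_1,\dots,u_k)$, and identify the rows of a matrix with linear forms. We also use the coordinates
$$s=\frac{y_1-y_2}2,\qquad t=\frac{y_1+y_2}2,\qquad v_i=u_i+y_1+y_2.$$

*The operands.* Put $\beta_i=2^{-i}$. Consider the following linear forms $\lambda$, with weights $\beta_\lambda$:

- $v_i+2s$ and $v_i-2s$, each with weight $\beta_i$, for $1\le i\le k$;
- $(v_i+v_j)/8$, with weight $\beta_i\beta_j/4$, for $1\le i<j\le k$.

They all have nonnegative coefficients in the original coordinates. Let $W$ be the total weight.

For each $\lambda$, the matrix of $X$ has two rows equal to $\beta_\lambda\lambda/2$. The corresponding rows of $Y$ are $\beta_\lambda(\lambda+y_1)/2$ and $\beta_\lambda(\lambda+y_2)/2$. There is one last row, equal to $W(y_1+y_2)$ in $X$ and to 0 in $Y$. This makes $k^2+3k+1<p^2$ rows.

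Let $S$ be the zonotope with $h_S=\sum_\lambda\beta_\lambda|\lambda|$. Then $h_{P^X}=h_S+2W|t|$ and $h_{P^Y}=h_S+G$, where
$$G(s,t,v)=\sum_\lambda\beta_\lambda\big(\max(|\lambda+t|,|s|)-|\lambda|\big)\le W\max(|s|,|t|). \tag{6}$$
The entrywise minimum of the two matrices generates $S$. On each of the first two variables, the radius of $X$ exceeds that of $S$ by $W$, and the radius of $Y$ exceeds it by $W/2$. Thus
$$X\nabla Y=(0,B),\qquad B=S+[We_1]+[We_2].$$

*Upper bounds below $X\nabla Y$.* Let $(C,P)$ be one of them. By (1), $P^X+2[C]\subseteq B$. Since $h_{P^X}=h_B$ on the open set $\{y_1y_2>0\}$, we get $C=0$, and $h_P-h_{P^X}$ vanishes on this set.

Apply Lemma 1 to $h_P-h_{P^X}$ and to the plane spanned by $e_1+e_2$ and $u^0=(0,0,1,\dots,1)$. By (3), only the line $\mathbb Ru^0$ contributes. So $P$ and $P^X$ have the same generators, apart from those orthogonal to $u^0$. No generator of $S$ is orthogonal to $u^0$. Hence $P=S+Q$ for a zonotope $Q$, and $P\subseteq B$ gives $Q\subseteq[We_1]+[We_2]$.

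For such a $Q$, the function $h_Q$ depends only on $(s,t)$, and $(0,S+Q)$ is an upper bound if and only if
$$h_Q\ge\psi,\qquad \psi(s,t)=\max\big(2W|t|,\ \sup_vG(s,t,v)\big).$$
By (6), $\psi\le2W\max(|s|,|t|)=W(|y_1|+|y_2|)$. It therefore suffices to show that $\psi$ is the support function of a symmetric polygon $Q^*$ with at least $2^{k+1}$ vertices. Then $(0,S+Q^*)$ is the least of the upper bounds below $X\nabla Y$, hence the only mub among them, and it has at least $2^k$ non-parallel generators.

*Computation of $\psi$.* Let first $s=1$ and $|t|\le1/2$. The bracket in (6) is then
$$\omega(\lambda)=\max(1-|\lambda|,\ t\operatorname{sign}\lambda).$$
This function is 1-Lipschitz, takes its values in $[-1/2,1]$, and equals $1-|\lambda|$ for $|\lambda|\le1/2$.

Let $\sigma_i=\pm1$ be the sign of $v_i$, chosen arbitrarily if $v_i=0$. Replace $v_i$ by $2\sigma_i$, and let $\Delta=|v_i-2\sigma_i|$. The term of $v_i+2\sigma_i$ does not change. The term of $v_i-2\sigma_i$ gains at least $\beta_i\min(\Delta,1/2)$. The other terms lose at most $\frac{\beta_i}4\min(\Delta/8,3/2)$ in total. So $G$ does not decrease, and its supremum is attained at some $v=2\sigma$ with $\sigma\in\{-1,1\}^k$.

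Put $\xi=\sum_i\beta_i\sigma_i$. This number takes $2^k$ distinct values, forming a symmetric subset of $(-1,1)$. We find
$$G(1,t,2\sigma)=\sum_i\beta_i(1+\sigma_it)+\sum_{i<j}\frac{\beta_i\beta_j}{16}(3-\sigma_i\sigma_j)=c_\xi+\xi t,$$
where $c_\xi=c-\xi^2/32$ and $c$ does not depend on $\sigma$. The middle expression at $t=0$ shows that $c_\xi\ge W/2$. Inequality (6) at $t=\pm1/2$ gives $c_\xi+|\xi|/2\le W$.

It follows that, for all $(s,t)$,
$$\psi(s,t)=\max\big(2W|t|,\ \max_\xi|c_\xi s+\xi t|\big). \tag{7}$$
For $|t|\le|s|/2$, this is the above computation, since both sides are even and positively homogeneous. For $|t|\ge|s|/2$, both sides equal $2W|t|$, the left one by (6) and the right one because $c_\xi+|\xi|/2\le W$.

So $\psi$ is the support function of a symmetric polygon. At $(s,t)=(1,\xi/16)$, we have
$$c_{\xi'}s+\xi't=c+\frac{\xi^2}{32}-\frac{(\xi'-\xi)^2}{32}.$$
This is maximal only for $\xi'=\xi$, where its value is at least $W/2>2W|t|$. Each of the $2^{k+1}$ forms $\pm(c_\xi s+\xi t)$ is thus the only maximizer in (7) at some point, and gives a vertex of the polygon. ∎

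With $n=0$, these pairs have a mub with at most $p^5$ perturbation symbols by Theorem 2. For large $p$, no such mub lies below $X\nabla Y$.

## 5 Conclusion and future work

Polynomially many noise symbols always suffice for some minimal upper bound, while exponentially many may be needed for one that improves on $\nabla$. For the design of a join operator, Theorem 3 shows that minimality has to be accompanied by a requirement of precision. Theorem 1 lists the cases where a single best answer exists, and gives this answer.

Several questions remain. First, the case $X=Y$ shows that $m$ symbols may be needed, and we do not know where the truth lies between a linear bound and $p(n+m+1)^2$.

Secondly, Step 5 of Lemma 5 is a convex program with polynomially many variables, all of whose feasible points give upper bounds. We have not bounded the cost of finding the projections, nor the bit size of an exact solution.

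Finally, our small mubs may be very imprecise, and the bound of Theorem 4 concerns only the mubs below $X\nabla Y$. We leave open whether there is always a mub of polynomial size whose ranges are within a constant factor of the optimal ones.

## References

1. R. Bagnara, P. M. Hill, E. Zaffanella. Exact join detection for convex polyhedra and other numerical abstractions. arXiv:0904.1783, 2009.
2. A. Balakin, S. Cox, G. Loho, B. Sturmfels. Maxout polytopes. arXiv:2509.21286, 2025.
3. P. J. Carstensen. Complexity of some parametric integer and network programming problems. *Mathematical Programming* 26, 1983.
4. K. Ghorbal, E. Goubault, S. Putot. A logical product approach to zonotope intersection. *CAV*, 2010. arXiv:1002.2236.
5. E. Goubault, T. Le Gall, S. Putot. An accurate join for zonotopes, preserving affine input/output relations. *Electronic Notes in Theoretical Computer Science* 287, 2012.
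6. E. Goubault, S. Putot. Perturbed affine arithmetic for invariant computation in numerical program analysis. arXiv:0807.2961, 2008.
7. E. Goubault, S. Putot. A zonotopic framework for functional abstractions. arXiv:0910.1763, 2009.
8. L. J. Guibas, A. Nguyen, L. Zhang. Zonotopes as bounding volumes. *SODA*, 2003.
9. C. Hertrich, A. Basu, M. Di Summa, M. Skutella. Towards lower bounds on the depth of ReLU neural networks. arXiv:2105.14835, 2021.
10. R. V. Kadison. Order properties of bounded self-adjoint operators. *Proceedings of the AMS* 2, 1951.
11. A. Kulmburg, M. Althoff. On the co-NP-completeness of the zonotope containment problem. *European Journal of Control* 62, 2021.
12. A. Mukherjee, A. Basu. Lower bounds over Boolean inputs for deep neural networks with ReLU gates. arXiv:1711.03073, 2017.
13. R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd edition. Cambridge University Press, 2014.
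14. P. Steenaerts. Mittlere Schattengrenzenlänge konvexer Körper. *Results in Mathematics* 8, 1985.
15. N. Stott. Maximal lower bounds in the Löwner order. arXiv:1612.05664, 2016.
16. M. Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. *Proceedings of the AMS* 108, 1990.
17. G. M. Ziegler. *Lectures on Polytopes*. Springer, 1995.
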